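# Sharp Iteration Counts and Linear-Time Computation for Iterative Distributed Multinomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many iterations the iterative distributed computing (IDC) estimator of Fan, Okar and Shi needs to match the maximum likelihood estimator of a multinomial logit model. For a fixed number $d$ of choices, we remove their information dominance condition and replace their sufficient iteration rates by a necessary and sufficient one. When $d$ grows with the sample size $n$, we bound the worst-case error from both sides, up to a constant factor, at every iteration. With choices of comparable frequency, IDC needs order $d\log n$ iterations and thus at least order $nd^2\log n$ operations. We then give a variant, still built from $d$ parallel Poisson regressions, that matches the maximum likelihood estimator in time nearly linear in the size of the data. For bounded average counts and $d\le n^{1-\eta}$ it takes $O(n)$ operations. The number of covariates is fixed throughout.

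## 1 Introduction

### 1.1 Motivation and Main Contributions

Multinomial logit models for words, products or locations often have thousands of choices. The likelihood couples all choices through a normalizing sum, which makes the maximum likelihood estimator (MLE) expensive. Fan, Okar and Shi (2024), hereafter FOS, propose the IDC estimator. It alternates between updating the normalizing sums and running one small Poisson regression per choice.

Their main result, Theorem 4.4 in the August 2026 version, takes $d$ as fixed and imposes an information dominance condition. It shows that the estimator after $S_n$ iterations is within $o_p(n^{-1/2})$ of the MLE in two cases. Either the initial estimator is consistent and $S_n/\log n\to\infty$, or it is arbitrary and $S_n>n^\delta$ for some $\delta>0$. FOS leave diverging $d$ open. We strengthen their theorem in three ways.

Our first contribution is the exact requirement for fixed $d$ (Theorem 4.1). We drop information dominance, which can fail with three choices, and add no other assumption. For an explicit eigenvalue $\rho\in(0,1)$, equivalence holds for every initial estimator if and only if
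$$S_n-\frac{\log n}{2\log(1/\rho)}\to\infty .$$
It holds for every $\sqrt n$-consistent initial estimator if and only if $S_n\to\infty$.

Our second contribution covers diverging $d$ (Theorem 4.2). The worst-case error after $S$ iterations lies between two constant multiples of $\hat\rho^S$, where $\hat\rho$ is the sample version of $\rho$. The constants do not depend on $n$, $d$ or $S$. The gap $1-\hat\rho$ has the order of the share of the reference choice. With comparable shares, the result reaches $d$ of order $n/\log n$ and shows that order $d\log n$ iterations are necessary and sufficient. The cost calculation in Section 3.5 of FOS, which treats the iteration count as free of $d$, therefore misses a factor of $d$ in this case.

Our third contribution removes both factors of $d$ from the cost (Theorem 5.2 and Corollary 5.3). We let the reference choice move during the iteration, and we run the regressions on a small weighted set of covariate values while keeping the exact sufficient statistics. The resulting estimator is within $O(1/n)$ of the MLE in every coordinate. Up to logarithmic factors, it costs no more than reading the data.

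### 1.2 Related Literature

**Iterative Estimators.** IDC builds on Baker (1994) and Taddy (2015). The number of iterations needed for asymptotic equivalence is studied in general settings by Robinson (1988), Pastorello et al. (2003) and Dominitz and Sherman (2005). It is classical that a spectral radius governs the local rate of a fixed-point iteration (Ortega and Rheinboldt, 1970), as in the EM algorithm (Dempster et al., 1977). Knight (2008) and Qu et al. (2023) identify this limiting rate for Sinkhorn's algorithm. Such rates describe one problem as $S\to\infty$. Here the problem changes with $n$ and the spectral gap tends to zero, so we need bounds whose constants do not involve the gap.

**Numerical Algorithms.** Updating all $d$ choices is not a new idea. It appears in Gopal and Yang (2013), and it resembles parameter expansion (Liu et al., 1998). The resulting iteration is a martingale version of Sinkhorn's algorithm. Following Carlier (2022), linear convergence of such schemes is proved for compact supports by Chen et al. (2024), Kato and Wang (2026) and Bifronte et al. (2026); see also Kazeykina et al. (2026). Our Theorem 5.1 is of the same kind and follows the same plan, which is to bound the iterates and then use strong convexity. We prove it as a tool, because we need unbounded covariates and inexact regressions.

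**Compression.** Replacing a measure, cell by cell, with a few atoms that have the same moments is the recombination method of Litterer and Lyons (2012). Related approximations underlie the fast Gauss transform (Greengard and Strain, 1991), approximate sufficient statistics (Huggins et al., 2017) and fast Sinkhorn methods (Altschuler et al., 2019). We add a bound on the effect of recombination on the multinomial MLE that is uniform over coefficients and free of $d$.

**Organization of the rest of this paper.** Sections 2 and 3 set up the model and the algorithm. Section 4 gives the sharp iteration counts, Section 5 the faster variants, and Section 6 concludes. Appendix A lists identities, and Appendix B contains the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_1$ for the first unit vector, and $\nu[g]=\int g\,d\nu$. For $u=(u_1,\dots,u_d)\in(\mathbb R^p)^d$, let $\|u\|_\infty=\max_k\|u_k\|$ and $\operatorname{osc}(u)=\max_{k,l}\|u_k-u_l\|$. For $a\in\mathbb R^p$, the *shift* $u+a$ is $(u_k+a)_{k\le d}$. Let $\mathcal U=\{u:u_d=0\}$.

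## 2 Multinomial Logistic Regression

Individual $i\le n$ has covariates $X_i=(1,Z_i')'\in\mathbb R^p$ and makes $M_i\ge1$ selections among $d\ge2$ choices. Given $(X_i,M_i)$, the counts $(Y_{i1},\dots,Y_{id})$ are multinomial with probabilities $\pi_k^*(X_i)=\pi_k(X_i;\theta^*)$, where
$$\pi_k(x;\theta)=\frac{e^{x'\theta_k}}{\Lambda_\theta(x)},\qquad \Lambda_\theta(x)=\sum_{l=1}^d e^{x'\theta_l}.$$
Choice $d$ is the reference, so $\theta_d^*=0$. The last $p-1$ entries of $\theta_k$ form its *slope vector*.

### 2.1 Maximum Likelihood Estimation

Define
$$N=\sum_iM_i,\qquad \nu=\frac1N\sum_iM_i\delta_{X_i},\qquad m_k=\frac1N\sum_iY_{ik}X_i,\qquad \Sigma=\nu[xx'].$$
The first entry $q_k$ of $m_k$ is the sample share of choice $k$. Up to a constant, the negative log-likelihood divided by $N$ is the convex function
$$F(\theta)=\nu[\log\Lambda_\theta]-\sum_km_k'\theta_k .$$
It is invariant under shifts because $\sum_km_k=\nu[x]$. The MLE $\tilde\theta$ minimizes $F$ over $\mathcal U$, and we write $\tilde\pi_k=\pi_k(\cdot\,;\tilde\theta)$.

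### 2.2 Multinomial-Poisson Transformation

Freezing the normalizing sums at a value $\vartheta$ gives one Poisson criterion per choice,
$$Q_k(b;\vartheta)=\nu[e^{x'b}/\Lambda_\vartheta]-m_k'b .$$
This is the criterion of FOS, up to a positive factor and terms free of $b$. Put $Q(\theta;\vartheta)=\sum_kQ_k(\theta_k;\vartheta)$. The inequality $\log t\le t-1$ gives
$$F(\theta)-F(\vartheta)\le Q(\theta;\vartheta)-Q(\vartheta;\vartheta).\tag{2.1}$$

## 3 Iterative Distributed Computing Estimator

### 3.1 The Algorithm and Its Error

As in FOS, let $\Theta=\prod_k\Theta_k$, with each $\Theta_k$ compact and convex and $\Theta_d=\{0\}$. One iteration is the map
$$T_k(\vartheta)=\arg\min_{b\in\Theta_k}Q_k(b;\vartheta),\qquad k=1,\dots,d .$$
The IDC estimator is $\hat\theta^{(S)}=T^S(\hat\theta^{(0)})$, where $\hat\theta^{(0)}\in\Theta$. In our results on this estimator $\tilde\theta$ lies in $\Theta$, so it is also the MLE over $\Theta$.

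The worst-case error from a start within distance $\epsilon$ is
$$\mathcal E_S(\epsilon)=\sup\{\|T^S(\vartheta)-\tilde\theta\|_\infty:\ \vartheta\in\Theta,\ \|\vartheta-\tilde\theta\|_\infty\le\epsilon\}.$$
The value $\epsilon=\infty$ corresponds to an arbitrary start.

### 3.2 Linearization and Information Dominance

Let $D_k(\theta)=\nu[\pi_kxx']$ and $B_{kl}(\theta)=\nu[\pi_k\pi_lxx']$, with probabilities evaluated at $\theta$. Let $D=\operatorname{diag}(D_k)$, $B=(B_{kl})$ and $H=D-B=\nabla^2F$. An omitted argument means $\theta=\tilde\theta$. Define
$$\hat J=(D_k^{-1}B_{kl})_{k,l<d},\qquad \hat\lambda=\min_{a\ne0}\frac{a'D_da}{a'\Sigma a}.$$
We view $\hat J$ as an operator on $\mathcal U$ and denote its spectral radius by $\hat\rho$.

**Lemma 3.1.** *Suppose that $\tilde\theta$ exists and $\Sigma\succ0$. Then $\hat J$ is self-adjoint for the inner product $u'Dv$, its eigenvalues lie in $[0,1)$, and $1-\hat\rho\le\hat\lambda\le q_d$.*

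Let $J$ and $\rho$ be the population versions of $\hat J$ and $\hat\rho$. They use $\theta^*$ and $\nu^*[g]=\mathbb E[Mg(X)]/\mathbb E[M]$ in place of $\tilde\theta$ and $\nu$. Information dominance is the condition $\|J\|<1$.

This condition is restrictive. With zero slopes, $J_{kl}=\pi_l^*I_p$, so
$$\rho=1-\pi_d^*,\qquad \|J\|^2=(d-1)\sum_{l<d}(\pi_l^*)^2 .$$
For probabilities $(0.8,0.1,0.1)$ we get $\|J\|^2=1.3$. Under Zipf's law $\pi_l^*\propto1/l$, the squared norm has order $d/\log^2d$.

The role of $q_d$ is already visible when $p=1$ and the constraints do not bind. The iteration is then $\Lambda\mapsto1+(1-q_d)\Lambda$. From Taddy's initial value $\hat\theta_k^{(0)}=\log q_k$, $k<d$, every free coordinate has error exactly $\log\{1-(1-q_d)^{S+1}\}$.

## 4 Asymptotic Theory

Both theorems in this section establish the two-sided bound
$$C^{-1}\min(\epsilon,1)\,\hat\rho^S\le\mathcal E_S(\epsilon)\le C\min(\epsilon,1)\,\hat\rho^S\qquad\text{for all }S\ge0,\ \epsilon\in(0,\infty].\tag{4.1}$$

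### 4.1 A Fixed Number of Choices

**Assumption 4.1.** (i) The observations are i.i.d., and $\Pr(X'b\ne0)>0$ for all $b\ne0$. (ii) For $k<d$, $\theta_k^*$ is interior to $\Theta_k$. (iii) $\mathbb E[M^2]<\infty$, and $\mathbb E[e^{X'b}]<\infty$ for all $b\in\bigcup_k\Theta_k$.

These conditions follow from Assumptions 2.1, 4.1 and 4.2 of FOS.

**Theorem 4.1.** *Let $d$ be fixed and let Assumption 4.1 hold. Then $0<\rho<1$, and the following statements hold.*

*(i) Almost surely, $\hat\rho=\rho+o(n^{-1/3})$, and there is a finite $C$ such that (4.1) holds for all large $n$.*

*(ii) Let $S_n$ and $\epsilon_n\in[n^{-1/2},1]$ be nonrandom. We have $\hat\theta^{(S_n)}-\tilde\theta=o_p(n^{-1/2})$ for every initial estimator with $\hat\theta^{(0)}-\theta^*=O_p(\epsilon_n)$ if and only if*
$$\sqrt n\,\epsilon_n\,\rho^{S_n}\to0 .$$
*In that case $\sqrt n(\hat\theta^{(S_n)}-\theta^*)\xrightarrow{d}N(0,\mathcal I^{-1})$, where $\mathcal I$ is the Fisher information.*

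The choice $\epsilon_n=1$ covers every initial estimator. It contains both parts of Theorem 4.4 of FOS, without information dominance. The choice $\epsilon_n=n^{-1/2}$ gives the condition $S_n\to\infty$.

### 4.2 A Diverging Number of Choices

The next two assumptions concern the realized sample and do not require the model to be correct. Fix $\kappa\in(0,1)$, $K<\infty$ and a finite function $\Psi$. From here on, $c$ and $C$ are positive constants that depend only on $(p,\kappa,K,\Psi)$ and may change between occurrences.

**Assumption 4.2.** (i) $\Sigma\succeq\kappa I$, and $\nu[e^{t\|x\|}]\le\Psi(t)$ for all $t>0$. (ii) $\tilde\theta$ exists, and its slope vectors have norm at most $K$.

**Assumption 4.3.** We have $q_d\le1-\kappa$. For $k<d$, the set $\Theta_k$ has diameter at most $K$ and contains the ball of radius $\kappa$ around $\tilde\theta_k$.

There is no bound on the intercepts, so the shares may be very unequal. For nondegenerate i.i.d. covariates with $\mathbb E[Me^{t\|X\|}]<\infty$ for all $t$, the strong law gives Assumption 4.2(i) for large $n$ along almost every sample path. Gaussian covariates are thus allowed. The next lemma handles the remaining conditions.

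**Lemma 4.1.** *Condition on $(X_i,M_i)_{i\le n}$ and suppose that Assumption 4.2(i) holds. Let the count vectors be independent and follow the model, with true slope vectors of norm at most $K$. Put $q_k^*=\nu[\pi_k^*]$ and $N_{\min}=N\min_kq_k^*$. For $t\in(0,1]$, with probability at least $1-2pd\exp(-ct^2N_{\min})$, the MLE exists and*
$$\|\tilde\theta-\theta^*\|_\infty\le t,\qquad\max_k|q_k/q_k^*-1|\le t .$$

If $N_{\min}\ge C\log N$ with $C$ large, Assumption 4.2 therefore holds with probability tending to one, after adjusting the constants. So does Assumption 4.3, provided it holds for $\theta^*$ and $q_d^*$. With comparable shares this allows $d\le cN/\log N$. The order cannot be improved. For equally likely choices and $d\ge2N/\log N$, the coupon collector's theorem shows that some choice is unobserved with probability tending to one, and then $F$ has no minimizer.

**Theorem 4.2.** *Under Assumptions 4.2 and 4.3, the bound (4.1) holds with $C$ depending only on $(p,\kappa,K,\Psi)$. Moreover,*
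$$cq_d\le\hat\lambda\le q_d,\qquad \frac{\hat\lambda}{(1+C\hat\lambda^{1/2})^2}\le1-\hat\rho\le\hat\lambda .\tag{4.2}$$

The usual quadratic bound on the linearization error would only cover starts within distance of order $1-\hat\rho$. We bound that error by the Fisher form $u'Hu$ instead. This form is small in the directions that converge slowly, and its sum along a trajectory can be bounded without reference to the spectral gap.

**Corollary 4.3.** *Consider samples with $n\to\infty$ that satisfy Assumptions 4.2 and 4.3 with the same constants. Let $S_n^*=\log n/\{2\log(1/\hat\rho)\}$. Then $\mathcal E_{S_n}(\infty)=o(n^{-1/2})$ if and only if $q_d(S_n-S_n^*)\to\infty$. In addition,*
$$\frac{1-q_d}{2q_d}\log n\le S_n^*\le\frac C{q_d}\log n,$$
*and $S_n^*=(1+o(1))\log n/(2\hat\lambda)$ if $q_d\to0$.*

Each iteration evaluates $nd$ exponentials. When all shares have order $1/d$, guaranteeing equivalence thus takes at least order $nd^2\log n$ operations, whichever choice is the reference.

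## 5 Variants of the IDC Estimator

Neither variant uses the set $\Theta$ or Assumption 4.3.

### 5.1 Reference-Free IDC Estimator

Fix a tolerance $\tau>0$ and let $\theta_k^\circ=(\log q_k)e_1$.

**Iteration 0.** Set $\theta^{(0)}=\theta^\circ$.

**Iteration $s=1,\dots,S$.** For each $k\le d$ in parallel, including $k=d$, find $\theta_k^{(s)}$ with
$$Q_k(\theta_k^{(s)};\theta^{(s-1)})\le\inf_{b\in\mathbb R^p}Q_k(b;\theta^{(s-1)})+q_k\tau^2 .\tag{5.1}$$
Then shift $\theta^{(s)}$ so that $\sum_kq_k(\theta_k^{(s)}-\theta_k^\circ)=0$.

The output is $\hat\theta^{\rm RF}=\theta^{(S)}-\theta_d^{(S)}$.

**Theorem 5.1.** *Under Assumption 4.2, for $S\ge1$ and $0<\tau\le c$,*
$$\|\hat\theta^{\rm RF}-\tilde\theta\|_\infty\le C(e^{-cS}+\tau).$$
*Each problem (5.1) can be solved with $C\log(1/\tau)$ evaluations of $Q_k$ and its gradient.*

### 5.2 Compressed IDC Estimator

The counts enter $F$ only through the vectors $m_k$, which are cheap to compute. The expensive term is the integral against $\nu$. It involves no counts, so compressing $\nu$ discards no observation of a rare choice.

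Fix $h\in(0,1]$ and an integer $L\ge2$, and put $P_L=\binom{L+p-1}{p-1}$. Partition the space of $Z$ into cubes of side $h$. In each cube, replace $\nu$ by a nonnegative measure on at most $P_L$ of its atoms, with the same integral for every polynomial of degree at most $L$. The proof below gives the construction. Call the result $\nu^\sharp$.

The *compressed IDC estimator* $\hat\theta^\sharp$ is the reference-free estimator computed with $\nu^\sharp$ in place of $\nu$ and with the original $m_k$.

**Theorem 5.2.** *Under Assumption 4.2, for $L\ge2$, $S\ge1$ and $0<h,\tau\le c$,*
$$\|\hat\theta^\sharp-\tilde\theta\|_\infty\le C\{e^{-cS}+\tau+(Ch)^{L+1}\}.$$
*If $n_+$ is the number of nonzero counts, the total number of operations is at most*
$$C\{n_++nP_L^3+S\,d\,P_L\,(h^{-1}\log N)^{p-1}\log(1/\tau)\}.$$

### 5.3 Time Complexity

Operations are summed over all workers. Arithmetic, comparison, rounding, $\exp$ and $\log$ have unit cost, and the counts are supplied as a list of nonzero entries. Note that $\max(n,d)\le n_+\le N$.

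**Corollary 5.3.** *Let Assumption 4.2 hold with the same constants as $N\to\infty$. Take $\tau=1/N$ and $S=\lceil\log^2N\rceil$. Then $\|\hat\theta^\sharp-\tilde\theta\|_\infty=O(1/N)$ in both of the following cases.*

*(i) $h=1/\log N$ and $L=\lceil\log N\rceil$. The cost is $O(n_++(n+d)\log^{3p}N)$.*

*(ii) $d\le N^{1-\eta}$ for a fixed $\eta\in(0,1)$, $h=N^{-\eta/p}$ and $L=\lceil p/\eta\rceil$. The cost is $O(N)$.*

With bounded average counts, $N=O(n)$, so the cost in (ii) is $O(n)$. The error is also negligible for all contrasts at once. By Lemma B.3 below, $u=\hat\theta^\sharp-\tilde\theta$ satisfies $Nu'Hu=O(1/N)$. Every linear combination of coefficients therefore differs from its maximum likelihood value by $O(N^{-1/2})$ standard errors.

## 6 Conclusion

We have found the number of iterations that the IDC estimator needs to match the MLE, for both fixed and diverging $d$. Information dominance plays no role, while the share of the reference choice determines the order of the count. Freeing that choice and compressing the covariates brings the total cost down to nearly that of reading the data.

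The results have limits. The lower bounds are worst-case over starting values. For diverging $d$ we need bounded slopes and exponential moments, and we prove equivalence to the MLE without deriving its limit law. The cost of compression grows exponentially with $p$, so Corollary 5.3 is a result for few covariates. We have not tested the variants numerically.

## Appendix A: Notations and Equalities

1. Let $\phi(t)=e^t-1-t$. Then $\max(0,|t|-1)\le\phi(t)\le t^2e^{|t|}$, and $\phi(yt)\le y^2e^{|t|}$ for $|y|\le1$.
2. $\nabla_kF(\theta)=\nu[\pi_kx]-m_k$ and $\sum_k\nabla_kF=0$. At the MLE, $m_k=\nu[\tilde\pi_kx]$ and $q_k=\nu[\tilde\pi_k]>0$ for all $k\le d$.
3. $u'B(\theta)u=\nu[(\sum_k\pi_kx'u_k)^2]$ and $u'H(\theta)u=\nu[\min_t\sum_k\pi_k(x'u_k-t)^2]$. The last integrand is the second derivative of $\log\Lambda_\theta(x)$ in direction $u$.
4. $\sum_lB_{kl}=D_k$, $\sum_kD_k=\Sigma$, and $Q_k(b+a;\vartheta+a)=Q_k(b;\vartheta)-m_k'a$.
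5. Let $\Delta(\theta)=F(\theta)-F(\tilde\theta)$. With $g=\log(\Lambda_{\tilde\theta+u}/\Lambda_{\tilde\theta})$, item 2 gives
$$\Delta(\tilde\theta+u)=\nu[g]-\sum_km_k'u_k=\sum_k\nu[\tilde\pi_k\phi(x'u_k-g)].$$
6. Let $|u|=(u'Du)^{1/2}$, $\bar u=\sum_kq_ku_k$, $\|u\|_q^2=\sum_kq_k\|u_k\|^2$ and $\sigma(u)=\|u-\bar u\|_q$. If $\bar u=0$ or $u_d=0$, then $\|u\|_\infty\le\operatorname{osc}(u)$.
7. Let $\mathcal N_R=\{\theta:\operatorname{osc}(\theta-\theta^\circ)\le R\}$. This set is convex and invariant under shifts.

Since $\|x\|\ge1$, constants and powers of $\|x\|$ can be absorbed into a factor $e^{C\|x\|}$.

## Appendix B: Proofs

**Proof of Lemma 3.1:** On $\mathcal U$ we have $u'D\hat Jv=u'Bv$, which is symmetric and positive semidefinite. Also $u'D(I-\hat J)u=u'Hu$. By item 3, this vanishes only if $x'u_k=x'u_d=0$ on the support of $\nu$, which forces $u=0$. So the eigenvalues lie in $[0,1)$, and
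$$1-\hat\rho=\min_{u\in\mathcal U\setminus\{0\}}u'Hu/|u|^2 .\tag{B.1}$$
Choose $a$ with $a'\Sigma a=1$ and $a'D_da=\hat\lambda$, and set $u_k=a$ for $k<d$. Then $|u|^2=1-\hat\lambda$. Jensen's inequality for the probability measure $(x'a)^2\nu$ gives
$$u'Hu=\nu[\tilde\pi_d(1-\tilde\pi_d)(x'a)^2]\le\hat\lambda(1-\hat\lambda).$$
Hence $1-\hat\rho\le\hat\lambda$. Testing the definition of $\hat\lambda$ at $e_1$ gives $\hat\lambda\le q_d$. ∎

**Lemma B.1.** *Let $f$ be convex and twice continuously differentiable on a Euclidean space. Suppose that $\nabla^2f\succeq\alpha I$ on the closed ball of radius $r$ around $b$, and that $\|\nabla f(b)\|<\alpha r/2$. Then $f$ has a unique minimizer, within $2\|\nabla f(b)\|/\alpha$ of $b$.*

**Proof of Lemma B.1:** Taylor's formula gives $f(b+v)>f(b)$ when $2\|\nabla f(b)\|/\alpha<\|v\|\le r$. Convexity extends this to $\|v\|>r$. Inside the ball, $f$ is strictly convex. ∎

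**Lemma B.2.** *In the setting of Lemma 3.1, write $u^{(s)}=T^s(\vartheta)-\tilde\theta$. Suppose that $A\ge1$, $0<\delta\le1/(5A^3)$ and $s_0$ satisfy the following.*

*(a) $\hat\rho\ge1/A$. For $u\in\mathcal U$, $|u|\le A\|u\|_\infty$ and $\|\hat Ju\|_\infty\le A|u|$.*

*(b) $\{u\in\mathcal U:\|u\|_\infty\le1/A\}\subset\Theta-\tilde\theta\subset\{u:\|u\|_\infty\le A\}$.*

*(c) If $\tilde\theta+u\in\Theta$ and $|u|\le\delta$, then $\|T(\tilde\theta+u)-\tilde\theta-\hat Ju\|_\infty\le A\,u'Hu$.*

*(d) For every $\vartheta\in\Theta$, there is $s\le s_0$ with $|u^{(s)}|\le\delta$.*

*Then (4.1) holds with $C$ depending only on $A$, $\delta$ and an upper bound for $\hat\rho^{-s_0}$. The lower bound holds for the start $\tilde\theta+\delta\min(\epsilon,1)w$, where $\hat Jw=\hat\rho w$ and $|w|=1$.*

**Proof of Lemma B.2:** Put $V_s=u^{(s)\prime}Hu^{(s)}\le|u^{(s)}|^2$ and $r_s=u^{(s+1)}-\hat Ju^{(s)}$. Since the spectrum of $\hat J$ lies in $[0,\hat\rho]$,
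$$|\hat Ju|^2\le\hat\rho\,u'D\hat Ju=\hat\rho(|u|^2-u'Hu).$$
If $|u^{(s)}|\le\delta$, then $|r_s|\le A^2V_s$ and $A^2|u^{(s)}|\le\hat\rho/5$. Therefore
$$|u^{(s+1)}|^2\le\hat\rho|u^{(s)}|^2-\hat\rho V_s+\big(2A^2|u^{(s)}|+A^4|u^{(s)}|^2\big)V_s\le\hat\rho|u^{(s)}|^2-\tfrac12\hat\rho V_s .$$
Suppose $|u^{(0)}|\le\delta$. By induction this inequality holds for all $s$. Dividing by $\hat\rho^{s+1}$ and summing gives $\sum_s\hat\rho^{-s}V_s\le2|u^{(0)}|^2$. Hence
$$|u^{(S)}-\hat J^Su^{(0)}|\le\sum_{s<S}\hat\rho^{S-1-s}|r_s|\le2A^2\hat\rho^{S-1}|u^{(0)}|^2\le\tfrac25\hat\rho^S|u^{(0)}| .\tag{B.2}$$

*Upper bound.* For $S\ge1$, conditions (a) and (c) together with (B.2) give
$$\|u^{(S)}\|_\infty\le2A|u^{(S-1)}|\le3A^3\hat\rho^S\|u^{(0)}\|_\infty .$$
The outer inequality is trivial for $S=0$. This settles $\epsilon\le\delta/A$. For an arbitrary start, apply the same inequality from the time given by (d), and use (b) before that time. We obtain $\|u^{(S)}\|_\infty\le3A^4\hat\rho^{S-s_0}$ for all $S$, which settles $\epsilon>\delta/A$.

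*Lower bound.* By (a), $\|w\|_\infty=\|\hat Jw\|_\infty/\hat\rho\le A^2$. So $u^{(0)}=\delta\min(\epsilon,1)w$ has $\|u^{(0)}\|_\infty\le\min(\epsilon,1)/(5A)$ and is admissible by (b). By (B.2),
$$A\|u^{(S)}\|_\infty\ge|u^{(S)}|\ge\tfrac35\delta\min(\epsilon,1)\hat\rho^S .\qquad∎$$

**Proof of Theorem 4.1:** In this proof, constants may depend on $d$, $\Theta$ and the population distribution.

*Step 1: sample quantities.* Choose $r>0$ with $\theta_k^*+[-18r,18r]^p\subset\Theta_k$ for all $k<d$. Let $W=e^{3r\|X\|}\sum_{k<d}\pi_k^*(X)$. We have $(\pi_k^*)^6\le e^{x'\theta_k^*}$ and $e^{18r\|x\|}\le\sum_{z\in\{\pm1\}^p}e^{18rz'x}$. Thus $\mathbb E[W^6]<\infty$, and Hölder's inequality gives
$$\mathbb E[(MW)^{3/2}]\le\mathbb E[M^2]^{3/4}\,\mathbb E[W^6]^{1/4}<\infty .$$

Let $k<d$, $\|b-\theta_k^*\|\le r$ and $\|\vartheta-\theta^*\|_\infty\le r$. Then $e^{x'b}/\Lambda_\vartheta\le\pi_k^*e^{2r\|x\|}$, and the derivatives of the left side in $(b,\vartheta)$ up to order three are bounded by a multiple of $W$. Almost surely, for large $n$, the third derivatives of $Q_k$ are therefore bounded by a constant on this neighborhood. The same holds for $F$ on $\mathcal U$, because $\nabla_kF(\theta)=\nabla_bQ_k(\theta_k;\theta)$.

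The Marcinkiewicz–Zygmund law states that an i.i.d. average with a finite moment of order $3/2$ is almost surely within $o(n^{-1/3})$ of its mean (Durrett, 2019, Section 2.5). For $k,l<d$ it applies to $M$, $M\pi_k^*XX'$, $M\pi_k^*\pi_l^*XX'$ and the score $(Y_k-M\pi_k^*)X$. The score has mean zero and second moment at most $\mathbb E[M\pi_k^*\|X\|^2]<\infty$.

The first part of the proof of Lemma 3.1 applies to $\nu^*$. It shows that the limiting Hessian is positive definite on $\mathcal U$ and that $\rho<1$. Also $\rho>0$, because $J$ is self-adjoint and nonzero. Lemma B.1 now gives $\tilde\theta-\theta^*=o(n^{-1/3})$ almost surely. Hence $D_k$ and $B_{kl}$, for $k,l<d$, are within $o(n^{-1/3})$ of their limits. The same follows for $\hat\rho$, the largest eigenvalue of the symmetric matrix $(D_k^{-1/2}B_{kl}D_l^{-1/2})_{k,l<d}$.

A Taylor expansion of the score and the central limit theorem also give $\sqrt n(\tilde\theta-\theta^*)\xrightarrow{d}N(0,\mathcal I^{-1})$.

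*Step 2: conditions (a)–(c).* The gradient $\nabla_bQ_k(b;\vartheta)$ vanishes at $(\tilde\theta_k,\tilde\theta)$. Its derivatives there are $D_k$ in $b$ and $-B_{kl}$ in $\vartheta_l$. At $b=\tilde\theta_k+(\hat Ju)_k$ and $\vartheta=\tilde\theta+u$, it is therefore $O(\|u\|_\infty^2)$, uniformly for small $u$ and large $n$. By Lemma B.1, the unconstrained minimizer is within $O(\|u\|_\infty^2)$ of this $b$, so it lies in $\Theta_k$.

On $\mathcal U$, the quantities $u'Hu$, $|u|^2$ and $\|u\|_\infty^2$ are comparable for large $n$. Thus (a)–(c) of Lemma B.2 hold almost surely for large $n$, with nonrandom $A$ and $\delta$.

*Step 3: condition (d).* We adapt the descent-gap argument used by FOS for their Theorem 4.3. Let $F^*$ and $Q^*$ be the population versions of $F$ and $Q$ on $\Theta$, with $Q^*$ allowed to equal $+\infty$. Cauchy–Schwarz gives $\nu^*[\Lambda_\theta^{1/2}]<\infty$. Since $\Lambda_\theta\ge1$, the function $F^*$ is finite. The difference $F^*(\vartheta)-F^*(\theta^*)$ is a mean Kullback–Leibler divergence, and it is positive for $\vartheta\ne\theta^*$.

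For $t\in[0,1/2]$, put $\vartheta(t)=(1-t)\vartheta+t\theta^*$. Hölder's inequality gives
$$\Lambda_{\vartheta(t)}/\Lambda_\vartheta\le(\Lambda_{\theta^*}/\Lambda_\vartheta)^t\le\Lambda_{\theta^*}^{1/2}.\tag{B.3}$$
By dominated convergence, the function
$$G(\vartheta)=\max_{0\le t\le1/2}\{Q^*(\vartheta;\vartheta)-Q^*(\vartheta(t);\vartheta)\}$$
is continuous on $\Theta$. Since $(y^t-1)/t$ decreases to $\log y$ as $t\downarrow0$, (B.3) and monotone convergence give
$$\limsup_{t\downarrow0}\,t^{-1}\{Q^*(\vartheta(t);\vartheta)-Q^*(\vartheta;\vartheta)\}\le F^*(\theta^*)-F^*(\vartheta).$$
So $G(\vartheta)>0$ for $\vartheta\neq\theta^*$.

Averages of functions that are continuous in a compact parameter and have an integrable envelope converge uniformly, almost surely (Jennrich, 1969, Theorem 2). By (B.3), this applies to $Q(\vartheta(t);\vartheta)$. It also applies to $\nu[\min(\Lambda_\theta/\Lambda_\vartheta,j)]$ for each integer $j$. Letting $j\to\infty$ shows that $\liminf Q\ge Q^*$ along convergent sequences of arguments.

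Fix a sample path with these properties, and suppose that no $s_0$ satisfies (d) for all large $n$. Then for each $j$ there are a sample size $n_j\ge j$ and a trajectory with $|u^{(s)}|>\delta$ for all $s\le j$. Along a diagonal subsequence, the $s$th iterate converges for every $s$. Its limit $\vartheta^{(s)}\in\Theta$ satisfies $\|\vartheta^{(s)}-\theta^*\|_\infty\ge\delta/A$.

Pass to the limit in $Q(T(\vartheta);\vartheta)\le Q(\vartheta(t);\vartheta)$ and use the population version of (2.1). This gives
$$F^*(\vartheta^{(s+1)})\le F^*(\vartheta^{(s)})-G(\vartheta^{(s)}).$$
By compactness, $\inf_sG(\vartheta^{(s)})>0$, which contradicts $F^*\ge F^*(\theta^*)$. So (d) holds, and Lemma B.2 proves (i).

*Step 4: the threshold.* Treating $S_n\le n^{1/3}$ and $S_n>n^{1/3}$ separately, we get almost surely
$$\sqrt n\,\epsilon_n\hat\rho^{S_n}=(1+o(1))\sqrt n\,\epsilon_n\rho^{S_n}+o(1).$$
Since $\epsilon_n\ge n^{-1/2}$, an estimator is within $O_p(\epsilon_n)$ of $\theta^*$ exactly when it is within $O_p(\epsilon_n)$ of $\tilde\theta$. The upper bound in (4.1) gives sufficiency. For necessity, use the initial estimator $\tilde\theta+\delta\epsilon_nw$ of Lemma B.2, which is admissible for all large $n$ almost surely. The limit law follows from Step 1. ∎

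Lemmas B.3–B.7 and Theorem 5.1 use the data only through $\nu$ and $(m_k)$. They hold for any finitely supported probability measure on $\{1\}\times\mathbb R^{p-1}$ and any vectors with $q_k>0$ and $\sum_km_k=\nu[x]$. Where a radius $R$ appears, constants may also depend on it.

**Lemma B.3.** *Let Assumption 4.2(i) hold.*

*(i) $\nu[e^{-R\|x\|}(x'b)^2]\ge c\|b\|^2$ and $\nu[e^{-R\|x\|}|x'b|]\ge c\|b\|$ for all $b$.*

*(ii) Let the slope vectors of $\theta$ have norm at most $K$, and let $a_k=\nu[\pi_k(\cdot\,;\theta)]$. Then $\pi_k\le a_ke^{C\|x\|}$ and $\operatorname{osc}((\theta_k-e_1\log a_k)_k)\le C$.*

*(iii) For $\theta\in\mathcal N_R$ we have $e^{-R\|x\|}\le\pi_k(x;\theta)/q_k\le e^{R\|x\|}$, and*
$$cq_kI\preceq D_k(\theta)\preceq Cq_kI,\qquad\|(B(\theta)u)_k\|\le Cq_k\|u\|_q,\qquad c\sigma(u)^2\le u'H(\theta)u\le C\sigma(u)^2 .$$

*(iv) If Assumption 4.2(ii) also holds, then $\tilde\theta\in\mathcal N_C$, and $c\sigma(\theta-\tilde\theta)^2\le\Delta(\theta)\le C\sigma(\theta-\tilde\theta)^2$ on $\mathcal N_R$.*

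**Proof of Lemma B.3:** (i) For a large constant $R_0$, the moment bound gives $\nu[1\{\|x\|\le R_0\}xx']\succeq\kappa I/2$. On that set, $e^{-R\|x\|}\ge e^{-RR_0}$ and $(x'b)^2\le R_0\|b\||x'b|$.

(ii) Let $\alpha_k$ be the intercepts and $s_k=e^{\alpha_k}/\sum_le^{\alpha_l}$. Then $e^{-2K\|x\|}\le\pi_k/s_k\le e^{2K\|x\|}$. Integration and Jensen's inequality give $|\log(a_k/s_k)|\le\log\Psi(2K)$. Both claims follow.

(iii) With $\gamma=\theta-\theta^\circ$,
$$\pi_k(x;\theta)/q_k=\Big(\sum_lq_le^{x'(\gamma_l-\gamma_k)}\Big)^{-1}.\tag{B.4}$$
This gives the first claim. The bounds on $D_k$ and $B$ then follow from (i) and the moment bound. The integrand of $u'H(\theta)u$ in item 3 is within a factor $e^{\pm R\|x\|}$ of $\sum_kq_k\{x'(u_k-\bar u)\}^2$, which gives the bounds on $H$.

(iv) Apply (ii) at $\tilde\theta$, where $a_k=q_k$. Then apply Taylor's formula and (iii) on the segment from $\tilde\theta$ to $\theta$. ∎

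**Lemma B.4.** *Let Assumption 4.2(i) hold. Let $\theta\in\mathcal N_R$ and $\epsilon=\max_k\|\nabla_kF(\theta)\|/q_k$. If $\epsilon\le c$, then $F$ has a minimizer $\theta+v$, unique up to shifts, with $\operatorname{osc}(v)\le C\epsilon$.*

**Proof of Lemma B.4:** Evaluate $D$, $B$ and $H$ at $\theta$, and write $\|g\|_*=\max_k\|g_k\|/q_k$. If $\bar v=0$, Lemma B.3(iii) gives
$$c\|v\|_q^2\le v'Hv\le\|Hv\|_*\|v\|_q .$$
The identity $v_k=D_k^{-1}\{(Hv)_k+(Bv)_k\}$ then yields $\|v\|_\infty\le C_1\|Hv\|_*$. By a dimension count, $H$ maps $\{\bar v=0\}$ bijectively onto $\{g:\sum_kg_k=0\}$.

The remainder $\mathcal R(v)=\nabla F(\theta+v)-\nabla F(\theta)-Hv$ lies in the latter space. The second derivative of $\pi_k$ in direction $v$ is at most $4\pi_k\|x\|^2\|v\|_\infty^2$ in absolute value. Hence $\|\mathcal R(v)\|_*\le C_2\|v\|_\infty^2$ for $\|v\|_\infty\le1$.

For small $\epsilon$, the continuous map $v\mapsto-H^{-1}\{\nabla F(\theta)+\mathcal R(v)\}$ therefore sends $\{\bar v=0,\ \|v\|_\infty\le2C_1\epsilon\}$ into itself. Brouwer's theorem gives a fixed point, at which $\nabla F(\theta+v)=0$. Uniqueness follows from strict convexity on $\mathcal U$. ∎

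**Proof of Lemma 4.1:** Coordinate $j$ of $Nm_k$ is a sum of $N$ independent variables $\xi$, one per selection. For a selection by individual $i$, $\xi$ equals $X_{ij}$ with probability $\pi_k^*(X_i)$ and zero otherwise. For $|y|\le1$, item 1 and Lemma B.3(ii) give
$$\sum\log\mathbb E[e^{y(\xi-\mathbb E\xi)}]\le\sum\mathbb E[\phi(y\xi)]\le y^2N\nu[\pi_k^*e^{\|x\|}]\le Cy^2Nq_k^* .$$
Fix a small constant $c_1\le1/2$. By Chernoff's inequality and a union bound, with the stated probability,
$$\|\nabla_kF(\theta^*)\|\le c_1tq_k^*\quad\text{for all }k .$$
The first coordinate gives $|q_k/q_k^*-1|\le c_1t$. By Lemma B.3(ii), $\theta^*$ then lies in $\mathcal N_C$, with $C$ free of $c_1$. Lemma B.4 completes the proof when $c_1$ is small enough. ∎

**Lemma B.5.** *Let Assumption 4.2 hold, and let $\vartheta=\tilde\theta+u\in\mathcal N_R$ with $\sigma=\sigma(u)\le c$. For every $k\le d$, $Q_k(\cdot\,;\vartheta)$ has a unique minimizer $b_k$ over $\mathbb R^p$, and*
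$$\|b_k-\tilde\theta_k-D_k^{-1}(Bu)_k\|\le C\sigma^2,\qquad\|b_k-\tilde\theta_k-\bar u\|\le C\sigma .$$

**Proof of Lemma B.5:** By item 4, shifting $u$ by $a$ moves $b_k$, $D_k^{-1}(Bu)_k$ and $\bar u$ by $a$. We may thus assume $\bar u=0$, so that $\|u\|_q=\sigma$ and $\|u\|_\infty\le C$. Put
$$g=\log(\Lambda_\vartheta/\Lambda_{\tilde\theta}),\qquad\ell=\sum_l\tilde\pi_lx'u_l,\qquad w=D_k^{-1}(Bu)_k,\qquad y=x'w-g .$$
Lemma B.3(iii) gives $\|w\|\le C\sigma$ and $|\ell|\le\sigma e^{C\|x\|}$. Taylor's formula and item 3 give $0\le g-\ell\le\sigma^2e^{C\|x\|}$. Also $|g|\le C\|x\|$. Hence $|y|\le\min(C\|x\|,\sigma e^{C\|x\|})$, and so $\phi(y)\le\sigma^2e^{C\|x\|}$.

By the choice of $w$, $\nu[\tilde\pi_kx(x'w-\ell)]=0$. Therefore
$$\nabla_bQ_k(\tilde\theta_k+w;\vartheta)=\nu[\tilde\pi_kx(e^y-1)]=\nu[\tilde\pi_kx\{\phi(y)-(g-\ell)\}],$$
which has norm at most $Cq_k\sigma^2$. On the unit ball around $\tilde\theta_k+w$, the Hessian of $Q_k$ is at least $q_k\nu[e^{-C\|x\|}xx']\succeq cq_kI$. Lemma B.1 gives the first bound, and $\|w\|\le C\sigma$ gives the second. ∎

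**Lemma B.6.** *Let Assumption 4.2 hold. Suppose that $\vartheta-u$ is a shift of $\tilde\theta$ and $\|u\|_\infty\le R$. For $t\in[0,1]$,*
$$Q(\vartheta-tu;\vartheta)-Q(\vartheta;\vartheta)\le-t\Delta(\vartheta)+Ct^2\|u\|_q^2 .$$

**Proof of Lemma B.6:** The left side equals
$$-t\nabla F(\vartheta)'u+\sum_k\nu[\pi_k(\cdot\,;\vartheta)\phi(-tx'u_k)].$$
Convexity gives $\nabla F(\vartheta)'u\ge\Delta(\vartheta)$. Since $\vartheta\in\mathcal N_{C+2R}$, item 1 and Lemma B.3(iii) bound the sum by $Ct^2\|u\|_q^2$. ∎

**Proof of Theorem 4.2:** We verify the conditions of Lemma B.2. By Lemma B.3, $\Theta\subset\mathcal N_C$, and the norms $|u|$ and $\|u\|_q$ are comparable. Condition (a) follows from Lemma B.3(iii) and $\hat\rho\ge1-q_d\ge\kappa$. Condition (b) follows from Assumption 4.3.

If $|u|\le\delta$, then $\sigma(u)$ and $\|\bar u\|$ are at most $C\delta$. For small $\delta$ and $k<d$, Lemma B.5 places $b_k$ within $\kappa$ of $\tilde\theta_k$, so $T_k(\tilde\theta+u)=b_k$. Since $\sigma(u)^2\le Cu'Hu$, condition (c) follows.

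For (d), we use the standard $O(1/s)$ argument for alternating minimization (compare Beck, 2015). Let $\Delta_s=\Delta(T^s(\vartheta))$. The segment from an iterate to $\tilde\theta$ lies in $\Theta$. So (2.1) and Lemma B.6 give
$$\Delta_{s+1}\le(1-t)\Delta_s+C_1t^2\qquad\text{for all }t\in[0,1].$$
Taking $t=2/(s+2)$, induction gives $\Delta_s\le4C_1/(s+2)$ for $s\ge1$.

For $u\in\mathcal U$ we have $q_d\|\bar u\|^2\le\sigma(u)^2$. Hence $\|u\|_q^2=\sigma(u)^2+\|\bar u\|^2\le2\sigma(u)^2/q_d$. By Lemma B.3(iv), $|u^{(s)}|^2\le C/(sq_d)$. Thus (d) holds with $s_0=\lceil C/(\delta^2q_d)\rceil$, and
$$\hat\rho^{-s_0}\le(1-q_d)^{-s_0}\le\exp(s_0q_d/\kappa)\le C .$$
This proves (4.1).

It remains to prove the lower bounds in (4.2). Lemma B.3(iii) gives $\hat\lambda\ge cq_d$. Take $u\in\mathcal U$, and put $v=u-\bar u$ and $V=u'Hu=v'Hv$. Then $\|v\|_q\le CV^{1/2}$, so
$$|u|\le\|\Sigma^{1/2}\bar u\|+CV^{1/2}.$$
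Now $-\bar u=v_d=z+D_d^{-1}(Bv)_d$, where $z=D_d^{-1}(Hv)_d$. The second summand has norm at most $CV^{1/2}$. Since $0\preceq H\preceq D$,
$$\hat\lambda\,z'\Sigma z\le z'D_dz\le v'HD^{-1}Hv\le V .$$
Therefore $|u|\le(\hat\lambda^{-1/2}+C)V^{1/2}$, and (B.1) completes the proof. ∎

**Proof of Corollary 4.3:** By (4.1), $\sqrt n\,\mathcal E_S(\infty)$ is comparable to $\exp\{-(S-S_n^*)\log(1/\hat\rho)\}$. By (4.2),
$$cq_d\le\log(1/\hat\rho)\le q_d/(1-q_d)\le q_d/\kappa,$$
and $\log(1/\hat\rho)/\hat\lambda\to1$ if $q_d\to0$. All claims follow. ∎

**Lemma B.7.** *Let Assumption 4.2 hold and let $\sum_kq_k(\vartheta_k-\theta_k^\circ)=0$. Define*
$$\psi_k(b)=q_k^{-1}Q_k(\theta_k^\circ+b;\vartheta)+\log q_k=\nu[e^{x'b}/\Lambda_\vartheta]-m_k'b/q_k .$$
*Then $\psi_k(0)\le1$, and $\psi_k(b)\ge c\|b\|-C\{1+\Delta(\vartheta)\}$ for all $k$ and $b$.*

**Proof of Lemma B.7:** Write $f=\log\Lambda_\vartheta$ and $\Delta=\Delta(\vartheta)$. Jensen's inequality gives $f\ge0$, so $\psi_k(0)\le1$.

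We first bound $\nu[f]$. Shift $\tilde\theta$ so that $u=\vartheta-\tilde\theta$ has $\bar u=0$. Then $\|\tilde\theta-\theta^\circ\|_\infty\le C$ and $\log\Lambda_{\tilde\theta}\le C\|x\|$. Items 1 and 5 give
$$\sum_kq_k\nu[e^{-C\|x\|}|x'u_k-g|]\le1+\Delta .$$
By the triangle inequality and Lemma B.3(i),
$$\sum_kq_k\|u_k\|\le\sum_{k,l}q_kq_l\|u_k-u_l\|\le C(1+\Delta).$$
Since $\|m_k\|\le Cq_k$, item 5 yields $\nu[g]\le C(1+\Delta)$. Hence $\nu[f]\le C(1+\Delta)$.

Next let $\omega=\tilde\pi_k/q_k$ and $\omega_A=\min(\omega,A)$ for $A\ge1$. Then $\omega_A\ge e^{-C\|x\|}$ and $0\le\omega-\omega_A\le\omega^2/A$. Using $t=2t_+-|t|$ and Lemma B.3(i), we obtain
$$m_k'b/q_k=\nu[\omega x'b]\le2A\nu[(x'b)_+]-2c\|b\|+C\|b\|/A,$$
with $c$ and $C$ free of $A$. Fix $A\ge\max(1,C/c)$. Since $f\ge0$ and $2At_+\le e^t+2A^2$,
$$2A(x'b)_+\le e^{x'b-f}+2A^2+2Af .$$
The last two displays give $\psi_k(b)\ge c\|b\|-2A^2-2A\nu[f]$. ∎

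**Proof of Theorem 5.1:** Write $\Delta_s=\Delta(\theta^{(s)})$, and let $E=1+\Delta_0\le C$. Take $\tau\le1$. By Lemma B.7 there is a constant $R$ with the following property. If $\Delta_s\le E$, then each set $\{\psi_k\le2\}$ formed at $\vartheta=\theta^{(s)}$ lies in the ball of radius $R/2$ around zero. In that case (5.1) gives $\theta^{(s+1)}\in\mathcal N_R$.

Suppose that $\theta^{(s)}\in\mathcal N_R$ and $\Delta_s\le E$, as holds for $s=0$. Apply Lemma B.6 with $\bar u=0$, together with (2.1), (5.1) and Lemma B.3(iv). For a suitable constant $t$,
$$\Delta_{s+1}\le(1-t+Ct^2)\Delta_s+\tau^2\le(1-c_1)\Delta_s+\tau^2 .$$
If $\tau^2\le c_1$, then $\Delta_{s+1}\le E$, and the induction continues. Consequently
$$\sigma_s:=\sigma(\theta^{(s)}-\tilde\theta)\le C(e^{-cs}+\tau).$$

Along the iteration, $0\le\log\Lambda_{\theta^{(s)}}\le R\|x\|$. Hence $cI\preceq\nabla^2\psi_k\preceq CI$ on the ball of radius $R/2$. Every solution of (5.1) is thus within $C\tau$ of the exact minimizer. If $\sigma_s$ is below the threshold of Lemma B.5, that lemma gives
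$$\operatorname{osc}(\theta^{(s+1)}-\tilde\theta)\le C(\sigma_s+\tau).$$
Otherwise the same inequality holds with a larger $C$, because its left side is bounded. This proves the error bound.

To solve (5.1), run gradient descent with backtracking on $\psi_k$ from $b=0$, and stop when $\|\nabla\psi_k\|\le\tau^2$. When the Hessian lies between $cI$ and $CI$ on the initial sublevel set, this method converges geometrically and uses a bounded number of evaluations per step (Boyd and Vandenberghe, 2004, Section 9.3.1). It therefore stops after $C\log(1/\tau)$ evaluations. At that point $\psi_k-\min\psi_k\le C\tau^4\le\tau^2$ for small $\tau$. ∎

**Proof of Theorem 5.2:**

*Step 1: construction.* Insert the weighted observations into their cubes one at a time. When a cube holds $P_L+1$ points, their vectors of monomials of degree at most $L$ are linearly dependent. Gaussian elimination finds a dependence in $CP_L^3$ operations. Its coefficients sum to zero, so some are positive. Subtract from the weights the largest multiple of these coefficients that keeps all weights nonnegative, and delete a point of weight zero. The moments in the cube are unchanged.

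Since $L\ge2$, the measure $\nu^\sharp$ has the same mean and the same $\Sigma$ as $\nu$. Each cube keeps its mass, so $\nu^\sharp[e^{t\|x\|}]\le e^{t\sqrt p}\Psi(t)$. Thus $\nu^\sharp$ satisfies Assumption 4.2(i), and $\sum_km_k=\nu^\sharp[x]$.

*Step 2: the score of the compressed problem.* Let $F^\sharp$ be the criterion with $\nu^\sharp$ in place of $\nu$, and let $\Gamma_k(x)=x\tilde\pi_k(x)/q_k$. By item 2,
$$\nabla_kF^\sharp(\tilde\theta)/q_k=(\nu^\sharp-\nu)[\Gamma_k].$$
Put $\gamma=\tilde\theta-\theta^\circ$, and take a constant $R\ge\max(1,\operatorname{osc}(\gamma))$. Let $x$ lie in a cube with center $x_0$, so that $\|x-x_0\|\le h\sqrt p/2$. Put $r=1/(Rh\sqrt p)$, which is at least 2 for small $h$.

For complex $\zeta$ with $|\zeta|\le r$, each number $z=\zeta(x-x_0)'(\gamma_l-\gamma_k)$ has $|z|\le1/2$. Therefore $\operatorname{Re}e^z\ge e^{-1/2}\cos(1/2)>1/2$. At the point $x_0+\zeta(x-x_0)$, the sum in (B.4) thus has real part at least $\frac12e^{-R\|x_0\|}$. It follows that $\zeta\mapsto\Gamma_k(x_0+\zeta(x-x_0))$ is analytic on this disc and bounded by $e^{C\|x\|}$, uniformly in $k$ and $d$.

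By Cauchy's estimates, $\Gamma_k(x)$ differs from its Taylor polynomial of degree $L$ at $x_0$ by at most $2e^{C\|x\|}r^{-(L+1)}$. The two measures give this polynomial the same integral over the cube. Summing over cubes,
$$\max_k\|\nabla_kF^\sharp(\tilde\theta)\|/q_k\le C(Ch)^{L+1}.$$

*Step 3: the error.* For $h\le c$, Lemma B.4 gives a minimizer $\tilde\theta^\sharp\in\mathcal U$ of $F^\sharp$ with
$$\|\tilde\theta^\sharp-\tilde\theta\|_\infty\le C(Ch)^{L+1}\le1 .$$
So the compressed problem satisfies Assumption 4.2(ii) with $K+1$ in place of $K$. Theorem 5.1 bounds $\|\hat\theta^\sharp-\tilde\theta^\sharp\|_\infty$, and the triangle inequality gives the stated error.

*Step 4: the cost.* The vectors $m_k$ take $Cn_+$ operations. Each observation has weight at least $1/N$, so $\|X_i\|\le\log(N\Psi(1))$. The bounding box of the data therefore meets at most $C(h^{-1}\log N)^{p-1}$ cubes, which we store in an array. Step 1 takes $CnP_L^3$ further operations and leaves at most $n^\sharp=CP_L(h^{-1}\log N)^{p-1}$ atoms. Each iteration uses $Cn^\sharp d$ operations for the normalizing sums and, by Theorem 5.1, $Cn^\sharp d\log(1/\tau)$ for the regressions. ∎

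**Proof of Corollary 5.3:** In both cases, $e^{-cS}$, $\tau$ and $(Ch)^{L+1}$ are $O(1/N)$. In (i), $P_L=O(\log^{p-1}N)$, so the last two cost terms are $O(n\log^{3p-3}N)$ and $O(d\log^{3p}N)$. In (ii), $P_L$ is constant and $n\le n_+\le N$. The last cost term is $O(N^{1-\eta/p}\log^{p+2}N)=o(N)$. ∎
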